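# Optimal Rates of Convergence for Estimating Covariance Matrices over Sign-Invariant Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimax rates for estimating a large covariance matrix under the spectral norm have been derived one parameter space at a time. We give a single formula for all convex constraints that are invariant under sign changes of rows and columns. Up to a factor $\log p$, the minimax risk is the largest spectral norm of a matrix that satisfies the constraint and has rows of length at most $n^{-1/2}$. For a broad family of constraints, which we call diagonally convex, a tapering estimator is obtained by duality. Under a mild condition it is minimax within a factor $\log\log p$, and within an absolute constant when the coordinates play symmetric roles. When the constraint also depends only on the sizes of the entries, we find the exact rate and show that banding attains it. Otherwise banding can be inconsistent while tapering converges at a polynomial rate. Applications include mixing Gaussian fields on arbitrary finite metric spaces, stationary fields on finite abelian groups, and the inverse covariance matrix.

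**Keywords:** Banding, convex duality, covariance matrix, minimax lower bound, modulus of continuity, spectral norm, tapering.

**AMS Subject Classification:** Primary 62H12; secondary 62C20, 62M40.

## 1 Introduction

Large covariance matrices have to be estimated in time series analysis, spatial statistics and the study of networks. A common remedy for high dimension is to multiply the sample covariance matrix entrywise by fixed weights. Banding uses the weights zero and one (Bickel and Levina (2008)), while tapering allows other values.

Cai, Zhang and Zhou (2010) showed that tapering is rate optimal under the spectral norm for bandable matrices. Cai, Ren and Zhou (2013) proved the same for two classes of Toeplitz matrices. They also found that banding is optimal when the covariances are bounded one by one, but not when the spectral density is only assumed to be Hölder smooth. These results rest on weights and least favorable families designed for the class at hand. They leave open what determines the rate in general, why a linear rule should attain it, and when zero-one weights suffice. The present paper addresses these three questions.

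Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $N_p(0,\Sigma)$ vectors, where $n\ge1$ and $p\ge3$, and put $S=n^{-1}\sum_l\mathbf X_l\mathbf X_l^T$. Call a set $K\subset\mathbb R^{p\times p}$ *admissible* if it is compact and convex, contains the identity, and is invariant under transposition and under changing the sign of any row or column. The parameter space and the minimax risk are

$$
\mathcal F=\{\Sigma\in K:\ 0\preceq\Sigma\preceq I\},\qquad 
R=\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal F}\big(\mathbb E\|\hat\Sigma-\Sigma\|^2\big)^{1/2},
$$

where $\|\cdot\|$ is the spectral norm. A *tapering estimator* is an entrywise product $W\circ S$, with $W$ any fixed real symmetric matrix. It is a *banding estimator* if $W$ has entries in $\{0,1\}$. Let $R_T$ and $R_B$ be the minimax risks among these two families, so that $R\le R_T\le R_B$.

Write $\rho(H)$ for the largest Euclidean length of a row of $H$. The central quantity is the *row modulus*

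$$
\omega(\eta)=\max\{\|H\|:\ H\in K,\ \rho(H)\le\eta\},\qquad \omega_n=\min\{1,\omega(n^{-1/2})\}. \tag{1}
$$

It measures how much dependence the model allows between two groups of variables when no single variable in the first group shows a detectable amount.

We say that an admissible $K$ is *diagonally convex* if

$$
\sum_kA_kH_kB_k\in K\quad\text{whenever } H_k\in K,\ \ A_k,B_k\text{ are diagonal},\ \ \sum_kA_k^2\preceq I,\ \ \sum_kB_k^2\preceq I. \tag{2}
$$

This holds for every class defined by constraints of the form $\|M\circ H\|\le t$. Examples are bounds on entries, patterns of zeros, and bounds on the norms of submatrices. We say that $K$ is *solid* if $H\in K$ and $|H'_{ij}|\le|H_{ij}|$ for all $i,j$ imply $H'\in K$. It is *homogeneous* if it is invariant under a transitive group of permutations of the variables. Put $\Lambda=1$ if $K$ is solid or homogeneous, and $\Lambda=\log\log p$ otherwise.

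One of our bounds uses the condition

$$
\delta\,e_ie_j^T\in K\ \text{ for all } i,j,\qquad\text{where }\ \delta=(\log p)^{3/2}n^{-1/2}. \tag{3}
$$

It says that the model does not fix any single covariance much more precisely than the data could estimate it.

Throughout, $c$ and $C$ are positive constants that are absolute unless stated otherwise, and $x\asymp y$ means $cy\le x\le Cy$. The main findings are collected in the following theorem.

**Theorem 1** *Let $K$ be admissible.*

*(i) The minimax risk satisfies $c\,\omega_n\le R\le C(\log p)\,\omega_n$.*

*(ii) If $K$ is diagonally convex and satisfies (3), then $c\,\omega_n\le R\le R_T\le C\Lambda\,\omega_n$.*

*(iii) If $K$ is diagonally convex and solid, then*
$$
R\asymp R_B\asymp\min\Big\{1,\ \omega_n+\sqrt{\tfrac{\log p}{n}}\Big\}.
$$

No ordering of the variables and no relation between $n$ and $p$ is assumed. The main idea is that choosing the best weights is a convex problem whose dual is, up to the factor $\Lambda$, the problem (1). A solution of (1) in turn generates a least favorable family.

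The closest general results concern other losses. Donoho, Liu and MacGibbon (1990) proved that linear shrinkage is nearly minimax under Euclidean loss over orthosymmetric, quadratically convex sets. Theorem 1 is a counterpart for the spectral norm, with (2) in place of quadratic convexity. Juditsky and Nemirovski (2018) established near optimality of linear rules for losses such as the Euclidean and nuclear norms. Ozminkowski, Jiang and Neykov (2026) treat covariance matrices in star-shaped sets under the Frobenius norm. For the spectral norm, Levina and Vershynin (2012) and Chen, Gittens and Tropp (2012) bound the stochastic error for given weights. Bien (2019) studies banding along a graph, and Al-Ghattas, Chen, Sanz-Alonso and Waniorek (2024) obtain optimal rates for banded covariance operators on Euclidean domains. Convexity of the type (2) is known in operator theory; see Magajna (2000).

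Section 2 constructs the estimators and Section 3 gives the lower bound. Section 4 applies the results to mixing and stationary fields, and Section 5 to the inverse. Section 6 discusses connections and open points. Proofs occupy Sections 7 and 8.

## 2 Methodology and Minimax Upper Bounds

Let $J$ be the matrix of ones, $D_u$ the diagonal matrix with diagonal $u$, and $|u|$ the Euclidean length of $u$. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. For a random matrix $Y$, put $\|Y\|_{L_2}=(\mathbb E\|Y\|^2)^{1/2}$.

By convexity, an admissible $K$ is closed under multiplication of any row or column by a number in $[-1,1]$. In particular $\omega(t\eta)\le t\,\omega(\eta)$ for $t\ge1$. For $A_k,B_k$ as in (2), the Cauchy–Schwarz inequality gives

$$
\Big\|\sum_kA_kH_kB_k\Big\|\le\max_k\|H_k\|. \tag{4}
$$

Entrywise multiplication commutes with multiplication by diagonal matrices, so (4) justifies the examples listed after (2).

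The bias of $W\circ S$ is at most

$$
b(W)=\max_{H\in K}\|(J-W)\circ H\|.
$$

The following deterministic result is the key step of the paper.

**Proposition 1** *Let $K$ be admissible and diagonally convex. Let $\eta>0$ and $\theta=\Lambda\,\omega(\eta)$. There is a symmetric matrix $W$ with*
$$
b(W)\le C\theta,\qquad \rho(W)\le C\theta/\eta,\qquad \|W\|\le C\theta^2/\eta^2 .
$$
*It can be chosen invariant under all permutations of the variables that preserve $K$. If $K$ is solid, it can also be chosen with entries in $\{0,1\}$.*

The next lemma controls the stochastic error. Unlike the bounds of Levina and Vershynin (2012) and Chen, Gittens and Tropp (2012), the bound (5) has no logarithm in its leading term. This gain comes from the Gaussian inequality of Bandeira, Boedihardjo and van Handel (2023).

**Lemma 1** *Let $W$ be symmetric and $0\preceq\Sigma\preceq I$. If $n\ge(\log p)^3$, then*
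$$
\|W\circ(S-\Sigma)\|_{L_2}\le C\Big\{\frac{\rho(W)}{\sqrt n}+\frac{\|W\|}{n}+\delta\max_{i,j}|W_{ij}|\Big\}, \tag{5}
$$
$$
\|W\circ(S-\Sigma)\|_{L_2}\le C\sqrt{\log p}\,\Big\{\frac{\rho(W)}{\sqrt n}+\frac{\|W\|}{n}\Big\}. \tag{6}
$$
*If $W$ has entries in $\{0,1\}$, then for every $n$,*
$$
\|W\circ(S-\Sigma)\|_{L_2}\le C(x+x^2),\qquad x=\frac{\rho(W)+\sqrt{\log p}}{\sqrt n}. \tag{7}
$$

**Theorem 2** *Let $K$ be admissible and diagonally convex.*

*(i) If $n\ge(\log p)^3$, then $R_T\le C\Lambda\,\omega\big(\sqrt{(\log p)/n}\big)$.*

*(ii) If (3) holds, then $R_T\le C\Lambda\,\omega_n$.*

*(iii) If $K$ is solid, then $R_B\le C\min\{1,\omega_n+\sqrt{(\log p)/n}\}$.*

Without solidity, the gap between banding and tapering found by Cai, Ren and Zhou (2013) can become much larger. This is so even though we allow an arbitrary pattern of zeros and ones.

**Proposition 2** *Let $q$ be prime and $n=p=q^2$. There is an admissible, diagonally convex $K$ for which $R_T\le Cn^{-1/4}$ and $R_B\ge1/16$.*

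When (2) fails, a nonlinear estimator is needed. We estimate many bilinear forms $u^T\Sigma v$ separately, each by a linear rule chosen as in Donoho (1994), and then fit a matrix to the estimates. This is a version of the polyhedral estimator of Juditsky and Nemirovski (2020).

**Theorem 3** *For every admissible $K$,*
$$
R\le C\sqrt{\log p}\ \omega\big(\sqrt{(\log p)/n}\big).
$$

**Remark 1** Diagonal convexity cannot be dropped from Theorem 2. Let $p=n$, and let $K$ be defined by $|H_{ii}|\le1$ and $\sum_{i\ne j}|H_{ij}|\le1$. Then $\omega(\eta)\le\eta+\sqrt\eta$, so $R\to0$ by Theorem 3. On the other hand $R_T\ge c$. Indeed, if $W_{ij}<1/2$ for some $i\neq j$, the bias at $I/2+(e_ie_j^T+e_je_i^T)/4$ is at least $1/8$. Otherwise the mean squared error at $I$ is at least $(p-1)/(4n)$.

## 3 Minimax Lower Bound under the Spectral Norm

Take $H\in K$ with $\rho(H)\le n^{-1/2}$ and $\|H\|=\omega_n$, and consider

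$$
\Sigma_\xi=\tfrac12I+\tfrac1{16}\big(D_\xi H+H^TD_\xi\big),\qquad \xi\in\{-1,1\}^p. \tag{8}
$$

Because the rows of $H$ are short, no sign $\xi_i$ can be determined reliably. The resulting errors add up along one test vector. This use of Assouad's method, with one bit per row, goes back to Cai, Zhang and Zhou (2010).

**Theorem 4** *For every admissible $K$,*
$$
R\ge c\min\Big\{1,\ \omega_n+\sqrt{\tfrac{\log p}{n}}\Big\}.
$$
*The bound remains valid if $\mathcal F$ is restricted to matrices with spectrum in $[3/8,5/8]$.*

Since the zero estimator has risk at most one, Theorems 2, 3 and 4 together prove Theorem 1.

As an illustration, let $K=\{H:|H_{ij}|\le B_{ij}\}$ for any symmetric nonnegative $B$ with unit diagonal. Proposition 1, (7) and Theorem 4 give

$$
R\asymp\min\Big\{1,\ \min_W\Big(\|(J-W)\circ B\|+\frac{\rho(W)+\sqrt{\log p}}{\sqrt n}\Big)\Big\},
$$

where $W$ ranges over symmetric zero-one matrices.

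## 4 Mixing and Stationary Random Fields

Suppose that the variables are indexed by a metric space $(V,d)$ with $p$ points. Let $H_{A\times B}$ be $H$ with the entries outside $A\times B$ set to zero. For a nonincreasing function $a\ge0$ with $a(0)=1$, define

$$
\mathcal M(a)=\{H:\ \|H_{A\times B}\|\le a(d(A,B))\ \text{ for all nonempty } A,B\subset V\}.
$$

For a well conditioned Gaussian field, $\|\Sigma_{A\times B}\|$ is comparable to the maximal correlation between the two groups. It is therefore also comparable to their strong mixing coefficient (Kolmogorov and Rozanov (1960)).

Write $\mathcal M_\beta$ when $a(r)=\min\{1,r^{-\beta}\}$. This class extends the Hölder class of Cai, Ren and Zhou (2013) beyond Toeplitz matrices. Indeed, a $\beta$-Hölder spectral density is within $O(k^{-\beta})$ of a trigonometric polynomial of degree less than $k$, whose Toeplitz matrix vanishes on $A\times B$ when $d(A,B)\ge k$.

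The class $\mathcal M(a)$ is admissible and diagonally convex. If $a\ge\delta$, Theorem 1(ii) determines its minimax risk within a factor $\log\log p$ on every metric space, and within a constant on every vertex-transitive graph.

More explicit rates can be read from the geometry. Let $N(r)$ be the largest cardinality of a closed ball of radius $r$, and put

$$
r_*=\min\{r\ge1:\ r^{2\beta}N(r)\ge n\},\qquad \psi=\min\Big\{1,\ r_*^{-\beta}+\sqrt{\tfrac{\log p}{n}}\Big\}.
$$

Given a partition of $V$, a point is *$r$-padded* if its cell contains the closed ball of radius $r$ around it. For $L\geq1$, call $V$ *$L$-decomposable* if, for every $\Delta>0$, there is a random partition into cells of diameter at most $\Delta$ in which each point is $\Delta/L$-padded with probability at least $1/2$. Subsets of $\mathbb R^k$ have this property with $L$ depending only on $k$, by a randomly shifted grid. It holds with bounded $L$ for spaces of bounded doubling dimension (Gupta, Krauthgamer and Lee (2003)). The same is true of trees, planar graphs and graphs that exclude a fixed minor (Klein, Plotkin and Rao (1993)).

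**Theorem 5** *Let $K=\mathcal M_\beta$, and let the constants depend on $\beta$.*

*(i) If $V$ is $L$-decomposable, then $c\,\psi\le R\le R_T\le CL^\beta\psi$. For arbitrary $V$ the same bounds hold with $L=16\log_2(2n)$.*

*(ii) Let $V$ be a graph with its path metric. Suppose that some symmetric stochastic matrix $P$, supported on the edges and the diagonal, satisfies $\|P-J/p\|\le\lambda$ with $0<\lambda<1$. Then $R\asymp\min\{1,\sqrt{p/n}\}$, with constants depending also on $\lambda$.*

Apart from the term $\sqrt{(\log p)/n}$, the rate is thus $n^{-\beta/(2\beta+k)}$ on a large cube in $\mathbb Z^k$, and $(\log n)^{-\beta}$ on a large complete binary tree. On an expander, the mixing assumption does not improve on the unstructured rate at all. Expanders of bounded degree with $p=n$ have $r_*\asymp\log n$, so the factor $(\log n)^\beta$ in part (i) cannot be removed.

Finally we add stationarity. Let $V$ be an abelian group of order $p$. Let $R^\circ$ be the minimax risk over the translation invariant members of $\mathcal F$, and put $\bar S_{xy}=p^{-1}\sum_gS_{x+g,y+g}$.

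**Theorem 6** *If $K$ is admissible, diagonally convex and invariant under translations, then for every $n\ge1$,*
$$
c\min\Big\{1,\ \omega\Big(\frac1{\sqrt{np}}\Big)\Big\}\le R^\circ\le C\,\omega\Big(\sqrt{\frac{\log p}{np}}\Big).
$$
*The upper bound is attained by an estimator $W\circ\bar S$, with zero-one weights if $K$ is solid.*

Stationarity therefore multiplies the effective sample size by $p$, up to a logarithm, for every such class. For $\mathcal M_\beta$ on a cycle, Lemma 5 below gives $\omega(\eta)\le C\eta^{2\beta/(2\beta+1)}$. The upper bound then becomes $\{(\log p)/(np)\}^{\beta/(2\beta+1)}$, the circulant counterpart of the rate of Cai, Ren and Zhou (2013).

## 5 Estimation of the Inverse Covariance Matrix

**Theorem 7** *Fix $0<\kappa\le3/8$ and add the restriction $\Sigma\succeq\kappa I$. All the bounds on $R$ and $R^\circ$ in Theorems 1–6 then hold for the minimax risk of estimating $\Sigma^{-1}$, with constants depending also on $\kappa$.*

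This follows from the projection argument of Cai, Ren and Zhou (2013, Section 4). Any estimator can be replaced by a nearest possible value of its target, which at most doubles the error. Any two matrices in the restricted parameter space satisfy

$$
\|\Sigma-\Sigma'\|\le\|\Sigma^{-1}-\Sigma'^{-1}\|\le\kappa^{-2}\|\Sigma-\Sigma'\|.
$$

The two estimation problems thus have comparable risks on that space. All our minimax lower bounds use only matrices with spectrum in $[3/8,5/8]$, so the theorem follows.

## 6 Discussions

The two Toeplitz classes of Cai, Ren and Zhou (2013) have the same minimax rate, and they differ only in the behavior of banding. Their analogues on general index sets can differ far more. Suppose that in each row the absolute covariances at distance greater than $r$ sum to at most $r^{-\beta}$. Then (7) shows that banding achieves the rate $\psi$ on every metric space. Under the mixing condition, no estimator is consistent on an expander unless $n/p\to\infty$.

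The obstruction is a matrix with large norm and short rows. Such matrices are finite versions of the ghost operators of coarse geometry, where the averaging projection on an expander is the standard example (Roe and Willett (2014)). The condition defining $\mathcal M(a)$ is known there as quasi-locality. Lemma 5 is close in spirit to the block cutdown arguments of Špakula and Tikuisis (2019).

Several questions remain. The factor $\log p$ in Theorem 1(i) cannot be reduced below $\sqrt{\log p}$, as diagonal matrices show, but we do not know its exact order. We also do not know whether $\log\log p$ is needed in Theorem 1(ii). The weights in Proposition 1 come from a convex program, but they depend on $K$, and $b(W)$ may be hard to evaluate. Nonconvex classes, such as sparse matrices with unknown support (Cai and Zhou (2012)), are not covered.

## 7 Proofs of Main Theorems

We prove the upper bounds first, then the lower bound, and then the results of Section 4. Three standard facts are used repeatedly.

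First, for symmetric $M$, $0\preceq\Sigma\preceq I$ and $t>0$,

$$
\mathbb P\Big\{|\langle M,S-\Sigma\rangle|>2\|M\|_F\sqrt{t/n}+2\|M\|\,t/n\Big\}\le2e^{-t}. \tag{9}
$$

See Boucheron, Lugosi and Massart (2013, Example 2.12).

Second, let $\Sigma_0$ and $\Sigma_1$ have spectrum in $[3/8,5/8]$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the laws of the sample satisfy

$$
\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le4n\|\Sigma_1-\Sigma_0\|_F^2. \tag{10}
$$

Third, if this divergence is at most $1/2$, Pinsker's inequality gives $\int\min(d\mathbb P_0,d\mathbb P_1)\ge1/2$. Hence, for any estimator $T$ and any targets $t_0,t_1$ in a normed space,

$$
\tfrac12\big(\mathbb E_0\|T-t_0\|^2+\mathbb E_1\|T-t_1\|^2\big)\ge\tfrac18\|t_1-t_0\|^2. \tag{11}
$$

### 7.1 Proof of Proposition 1

We need two lemmas, which are proved in Section 8.

**Lemma 2** *Let $K$ be admissible, and let $H\in K$ have rows $H_i$. For all $u,v\in\mathbb R^p$ and $\eta>0$,*
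$$
|u^THv|\le\omega(\eta)\,|v|\,\Big\{\sum_iu_i^2\big(1+|H_i|^2/\eta^2\big)\Big\}^{1/2}.
$$

**Lemma 3** *Let $W$ be symmetric with $\rho(W)\le r$, where $r>0$. There is a symmetric $W'$ with $b(W')\le2b(W)$, $\rho(W')\le2r$ and $\|W'\|\le4r^2$. It is invariant under every permutation that preserves $W$.*

*Step 1: the dual problem.* Let

$$
\mathcal Z=\{D_uHD_v:\ H\in K,\ |u|\le1,\ |v|\le1\}.
$$

This set is compact, and $b(W)=\max_{Z\in\mathcal Z}\langle J-W,Z\rangle$.

It is also convex. Given a convex combination $\sum_k\lambda_kD_{u^k}H_kD_{v^k}$, define

$$
u_i=\Big(\sum_k\lambda_k(u_i^k)^2\Big)^{1/2},\qquad v_j=\Big(\sum_k\lambda_k(v_j^k)^2\Big)^{1/2}. \tag{12}
$$

Put $A_k=\mathrm{diag}(\sqrt{\lambda_k}\,u_i^k/u_i)$ and $B_k=\mathrm{diag}(\sqrt{\lambda_k}\,v_j^k/v_j)$, with $0/0=0$. The combination equals $D_u(\sum_kA_kH_kB_k)D_v$, which lies in $\mathcal Z$ by (2).

Fix $\tau>0$, and let $\alpha,\alpha'$ range over probability vectors. Then

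$$
b(W)+\tau\{\rho(W)^2+\rho(W^T)^2\}=\max_{Z,\alpha,\alpha'}\Big\{\langle J-W,Z\rangle+\tau\sum_{i,j}W_{ij}^2(\alpha_i+\alpha_j')\Big\}.
$$

The expression on the right is continuous, convex in $W$, and affine in $(Z,\alpha,\alpha')$, which ranges over a compact convex set. Apply the minimax theorem and minimize over each $W_{ij}$. This gives

$$
\inf_W\big[b(W)+\tau\{\rho(W)^2+\rho(W^T)^2\}\big]=\max_{Z,\alpha,\alpha'}\Big\{\langle J,Z\rangle-\frac{Q}{4\tau}\Big\},\qquad Q=\sum_{i,j}\frac{Z_{ij}^2}{\alpha_i+\alpha'_j}, \tag{13}
$$

where $0/0=0$ and $x/0=\infty$ for $x>0$.

*Step 2: a bound for the dual value.* Take a maximizer $(Z,\alpha,\alpha')$, with $Z=D_uHD_v$. If $K$ is homogeneous, the objective is concave and invariant under the group, so we may average the maximizer over the group. By (12), the vectors $u,v,\alpha,\alpha'$ are then constant.

Let $k_i$ be the smallest nonnegative integer such that

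$$
\mu_i:=2^{k_i}/p\ \ge\ u_i^2+v_i^2+\alpha_i+\alpha_i',
$$

and put $w_i=\sqrt{\mu_i}$. Then $|w|^2=\sum_i\mu_i\le9$ and $k_i\le\log_2(9p)$. Since $|u_i|,|v_i|\le w_i$, we can write $Z=D_wGD_w$ with $G\in K$. Thus $\langle J,Z\rangle=w^TGw$, and

$$
Q\ge\sum_{i,j}\frac{\mu_i\mu_j}{\mu_i+\mu_j}G_{ij}^2\ge\frac12\sum_{i,j}\min(\mu_i,\mu_j)\,G_{ij}^2. \tag{14}
$$

Call a zero-one matrix $U$ *one-sided* if $U\circ G\in K$ and $U$ is supported either on $\{\mu_i\le\mu_j\}$ or on $\{\mu_i\ge\mu_j\}$. In the first case (14) gives $\sum_i\mu_i|(U\circ G)_i|^2\le2Q$. Lemma 2 then yields

$$
w^T(U\circ G)w\le3\,\omega(\eta)\,(9+2Q/\eta^2)^{1/2}\le9\,\omega(\eta)\,(1+\sqrt Q/\eta). \tag{15}
$$

The second case follows by transposition.

We claim that $J$ is a sum of $\ell\le C\Lambda$ one-sided matrices, where $\ell$ does not depend on $\tau$.

- If $K$ is homogeneous, $\mu$ is constant and $J$ itself is one-sided.
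- If $K$ is solid, use the indicators of $\{\mu_i\le\mu_j\}$ and $\{\mu_i>\mu_j\}$.
- In general we use the dyadic splitting of a triangular matrix, as in Kwapień and Pełczyński (1970). Write each $k_i$ with $m=\lceil\log_2(1+\log_2(9p))\rceil$ binary digits. Let $U_0$ be the indicator of $\{k_i=k_j\}$. For $1\le s\le m$, let $U_s$ indicate that $k_i<k_j$ and that the two expansions first differ in the $s$th digit. Each $U_s$ is the indicator of a union of rectangles with disjoint row sets and disjoint column sets. By (2), $U_s$ and $U_s^T$ are one-sided. Finally $J=U_0+\sum_{s=1}^m(U_s+U_s^T)$, so $\ell=2m+1$ works.

Put $\theta_0=9\ell\,\omega(\eta)$ and choose $\tau=\eta^2/\theta_0$. By (15), the value of (13) is at most

$$
\theta_0\Big(1+\frac{\sqrt Q}{\eta}-\frac{Q}{4\eta^2}\Big)\le2\theta_0 .
$$

*Step 3: conclusion.* There is therefore a $W$ with $b(W)\le3\theta_0$ and $\rho(W),\rho(W^T)\le2\theta_0/\eta$. By convexity, these bounds survive symmetrization and averaging over the permutations that preserve $K$. Lemma 3 then supplies the bound on the spectral norm.

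If $K$ is solid, replace the symmetrized $W$ by $M_{ij}=\mathbf 1\{|W_{ij}|>1/2\}$ instead. Each row of $M$ has at most $4\rho(W)^2$ ones, so $\rho(M)\le2\rho(W)$ and $\|M\|\le4\rho(W)^2$. Moreover $|1-M_{ij}|\le2|1-W_{ij}|$. For $H\in K$ we can therefore write $(J-M)\circ H=2(J-W)\circ H'$ with $|H'_{ij}|\le|H_{ij}|$. Solidity gives $b(M)\le2b(W)$. ∎

### 7.2 Proof of Theorem 2

The risk of $W\circ S$ is at most $b(W)+\|W\circ(S-\Sigma)\|_{L_2}$. Take $W$ from Proposition 1. In each part we may assume $\theta\le1$, since otherwise the zero estimator suffices.

For (i), use $\eta=\sqrt{(\log p)/n}$. By (6), the risk is at most $C(\theta+\theta^2)$.

For (ii), use $\eta=n^{-1/2}$. Apply (2) to the $p^2$ matrices $\delta e_ie_j^T$, with $A_{(i,j)}=p^{-1/2}e_ie_i^T$ and $B_{(i,j)}=p^{-1/2}e_je_j^T$. This shows that $\delta J/p\in K$. The rows of this matrix have length $\delta/\sqrt p\le C\eta$, so $\delta\le C\omega(\eta)$. If $\delta>1$, then $\omega_n\ge c$ and the claim is trivial. Otherwise (5) applies. By (3), $\delta|1-W_{ij}|\le b(W)$ for all $i,j$. Hence

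$$
\delta\max_{i,j}|W_{ij}|\le\delta+b(W)\le C\theta,
$$

and the risk is at most $C(\theta+\theta^2)$.

For (iii), use $\eta=n^{-1/2}$, the zero-one weights of Proposition 1, and (7). ∎

### 7.3 Proof of Proposition 2

Index the variables by $\mathbb F_q^2$. Let $A$ be the symmetric zero-one matrix that joins $(x,y)$ and $(x',y')$ when $y+y'=xx'$. Its row sums equal $q$. Counting common neighbors gives $A^2=qI+J-I_q\otimes J_q$. Hence $\|A/q-J/p\|\le q^{-1/2}$.

Let $W_0$ equal $2A$ off the diagonal and one on it. Put

$$
K=\{H:\ \|H\|\le1,\ \|(J-W_0)\circ H\|\le q^{-1/2}\}.
$$

This class is admissible and diagonally convex. We have $\rho(W_0)^2\le4q+1$ and $\|W_0\|\le2q+1$. Thus (5) gives $R_T\le Cq^{-1/2}=Cn^{-1/4}$ for large $q$, and this bound is trivial for bounded $q$.

Let $\Sigma_0=I/2+(J/p+A/q)/8$. The matrix $(J-W_0)\circ\Sigma_0$ is the off-diagonal part of $(J/p-A/q-2A/p)/8$. Its norm is at most $(q^{-1/2}+2/q)/4\le q^{-1/2}$, so $\Sigma_0\in\mathcal F$.

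Now let $W$ be any zero-one matrix. If some row has at least $p/2$ ones, the mean squared error at $I$ is at least $(p/2-1)/n\ge1/4$. Otherwise $W$ has at least $p^2/2$ zeros. Every entry of $\Sigma_0$ is at least $1/(8p)$. Testing on the constant unit vector shows that the bias at $\Sigma_0$ is at least $1/16$. ∎

### 7.4 Proof of Theorem 3

For each nonempty set $T$ of coordinates, consider the pairs $(u,v)$ of unit vectors supported on $T$ in which $u$ has entries $\pm|T|^{-1/2}$ and $v$ belongs to a fixed $1/2$-net of the unit sphere of $\mathbb R^T$. The net can be chosen with at most $5^{|T|}$ points. Let $\mathcal T$ be the set of all these pairs. At most $(10p)^s\le p^{4s}$ of them have $|T|=s$.

**Lemma 4** *Every symmetric matrix $E$ satisfies $\|E\|\le C\sqrt{\log p}\,\max_{(u,v)\in\mathcal T}|u^TEv|$.*

Put $\eta=\sqrt{(\log p)/n}$ and $\omega=\omega(\eta)$. Fix a pair with $|T|=s$, and let $t_s=\omega/(\eta\sqrt s)$. By Lemma 2,

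$$
\max_{H\in K}\ \min_{\|M\|_F\le t_s}\langle uv^T-M,H\rangle=\max_{H\in K}\big(u^THv-t_s\|H\|_F\big)\le\omega .
$$

By the minimax theorem and $K=-K$, there is an $M$ with $\|M\|_F\le t_s$ such that $|u^T\Sigma v-\langle M,\Sigma\rangle|\le\omega$ on $\mathcal F$. We may take $M$ symmetric.

Obtain $M_{u,v}$ from $M$ by setting to zero the eigenvalues whose modulus exceeds $t_s^2/\omega$. The moduli of the removed eigenvalues sum to at most $\omega$. Since $\|\Sigma\|\le1$, we get

$$
|u^T\Sigma v-\langle M_{u,v},\Sigma\rangle|\le2\omega,\qquad \|M_{u,v}\|_F\le\frac{\omega}{\eta\sqrt s},\qquad\|M_{u,v}\|\le\frac{\omega}{\eta^2s}.
$$

Define $\Phi(\Sigma')=\max_{\mathcal T}|\langle M_{u,v},S\rangle-u^T\Sigma'v|$. Apply (9) with $t=zs\log p$ and take a union bound. For $z\ge5$,

$$
\mathbb P\{\Phi(\Sigma)>2\omega+4z\omega\}\le2\sum_{s\ge1}p^{(4-z)s}\le3^{5-z}.
$$

Thus $\mathbb E\,\Phi(\Sigma)^2\le C\omega^2$. Let $\hat\Sigma$ minimize $\Phi$ over $\mathcal F$. Then $|u^T(\hat\Sigma-\Sigma)v|\le2\Phi(\Sigma)$ on $\mathcal T$, and Lemma 4 completes the proof. ∎

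### 7.5 Proof of Theorem 4

Each matrix in (8) is a convex combination of $I$, $D_\xi H$, $H^TD_\xi$ and $0$. It therefore lies in $K$, and its spectrum is in $[3/8,5/8]$.

Put $\tilde H=H+\mathrm{diag}(H)$. Since $H=\tilde H-\mathrm{diag}(\tilde H)/2$, we have $\|\tilde H\|\ge2\omega_n/3$. Choose a unit vector $v$ with $|\tilde Hv|=\|\tilde H\|$.

Changing $\xi_i$ from $-1$ to $1$ adds $(e_iH_i^T+H_ie_i^T)/8$ to $\Sigma_\xi$, where $H_i$ is the $i$th row written as a column. This matrix has Frobenius norm at most $1/(4\sqrt n)$, so the divergence in (10) is at most $1/4$. The same change moves $(\Sigma_\xi v)_i$ by $(\tilde Hv)_i/8$. Apply (11) for each $i$ and each value of the other signs. For any estimator,

$$
2^{-p}\sum_\xi\mathbb E_\xi\|\hat\Sigma-\Sigma_\xi\|^2
\ge\sum_i2^{-p}\sum_\xi\mathbb E_\xi\big\{(\hat\Sigma v)_i-(\Sigma_\xi v)_i\big\}^2
\ge\frac{|\tilde Hv|^2}{512}\ge c\,\omega_n^2 .
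$$

For the other term, let $t=\frac18\min\{1,\sqrt{(\log p)/n}\}$. The matrices $I/2$ and $I/2+te_ie_i^T$, $1\le i\le p$, lie in $\mathcal F$ and are at mutual distance $t$. By (10), each has divergence at most $(\log p)/16$ from $I/2$. Fano's method (Tsybakov (2009, Theorem 2.5)) gives $R\ge ct$. ∎

### 7.6 Proof of Theorem 5

**Lemma 5** *Let $K=\mathcal M(a)$. Suppose that a random partition of $V$ has cells of size at most $s$, and that each point is $r$-padded with probability at least $1/2$. Then*
$$
\omega(\eta)\le8a(r)+2\eta\sqrt s,\qquad R_T\le8a(r)+C(x+x^2),\quad x=\sqrt{(s+\log p)/n}.
$$

For the lower bound in (i), let $B$ be a ball of radius $r_*$ with $N(r_*)$ points. The matrix

$$
H=(2r_*)^{-\beta}\,\mathbf 1_B\mathbf 1_B^T/N(r_*)
$$

lies in $\mathcal M_\beta$, because $B$ has diameter at most $2r_*$. It satisfies $\rho(H)\le n^{-1/2}$. Thus $\omega_n\ge(2r_*)^{-\beta}$, and Theorem 4 applies.

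For the upper bound we may assume $\psi<1$ and $r_*>2$. Put $\Delta=r_*/2$. A cell of diameter at most $\Delta$ has at most $N(\Delta)<n\Delta^{-2\beta}$ points. Lemma 5 with $r=\Delta/L$ gives $R_T\le CL^\beta\psi$.

For arbitrary $V$ we use Lemma 3.1 of Mendel and Naor (2007). It provides a random partition into cells of diameter at most $\Delta$ such that, for $0<r\le\Delta/8$, each point $x$ is $r$-padded with probability at least

$$
\big(|B(x,\Delta/8)|\,/\,|B(x,\Delta)|\big)^{16r/\Delta}.
$$

Since $N(\Delta)\le n$, this is at least $1/2$ for $r=\Delta/\{16\log_2(2n)\}$.

For (ii), let $d(A,B)=r\ge1$. Then $\mathbf 1_A^TP^{r-1}\mathbf 1_B=0$, while $\|P^{r-1}-J/p\|\le\lambda^{r-1}$. It follows that

$$
\|(J/p)_{A\times B}\|=\sqrt{|A||B|}/p\le\lambda^{r-1}.
$$

Hence $c_0J/p\in\mathcal M_\beta$, where $c_0=\min_{r\ge1}r^{-\beta}\lambda^{1-r}>0$. The rows of $J/p$ have length $p^{-1/2}$, so $\omega_n\ge\min\{c_0,\sqrt{p/n}\}$. Theorem 4 gives the lower bound. The upper bound follows from (7) with $W=J$, or from the zero estimator. ∎

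### 7.7 Proof of Theorem 6

Put $\eta=\sqrt{(\log p)/(np)}$, and assume $\theta=\omega(\eta)\le1$. Since $K$ is homogeneous, Proposition 1 gives a translation invariant $W$ with $\Lambda=1$. The bias of $W\circ\bar S$ is at most $b(W)\le C\theta$.

The matrix $W\circ(\bar S-\Sigma)$ is diagonalized by the characters $\chi$ of $V$. Its eigenvalues are $\langle W_\chi,S-\Sigma\rangle/p$, where $(W_\chi)_{xy}=W_{xy}\,\mathrm{Re}\,\chi(x-y)$. We have $\|W_\chi\|_F\le\sqrt p\,\rho(W)$. Also $\|W_\chi\|\le\|W\|$, because $W_\chi$ is the real part of a unitary conjugate of $W$. By (9) and a union bound over the $p$ characters,

$$
\|W\circ(\bar S-\Sigma)\|_{L_2}\le C\{\eta\rho(W)+\eta^2\|W\|\}\le C\theta .
$$

For the lower bound put $\eta=(np)^{-1/2}$. Choose $H\in K$ with $\rho(H)\le\eta$, and unit vectors $u,v$ with $u^THv=\omega(\eta)$. Define

$$
\bar H_{xy}=\sum_gu_{x+g}H_{x+g,y+g}v_{y+g}.
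$$

This matrix is translation invariant and lies in $K$ by (2). Its row sums equal $\omega(\eta)$. By the Cauchy–Schwarz inequality,

$$
\sum_y\bar H_{0y}^2\le\sum_y\sum_gu_g^2H_{g,y+g}^2\le\eta^2 .
$$

The same properties hold for $\bar H^T$. Symmetrize $\bar H$ and scale it down if necessary. We obtain a symmetric, translation invariant $G\in K$ with $\|G\|=\min\{1,\omega(\eta)\}$ and $\|G\|_F^2\le p\eta^2=1/n$. Now apply (10) and (11) to $I/2$ and $I/2+G/8$. ∎

## 8 Proofs of Auxiliary Lemmas

### 8.1 Proof of Lemma 1

Let $Y=\sum_kg_kA_k$ be a $d_1\times d_2$ matrix with independent standard normal coefficients $g_k$. Put $d=d_1+d_2$ and

$$
\sigma(Y)^2=\max\Big\{\Big\|\sum_kA_kA_k^T\Big\|,\Big\|\sum_kA_k^TA_k\Big\|\Big\},\qquad v(Y)=\max_{|z|\le1}\Big\|\sum_kz_kA_k\Big\|_F.
$$

We use the inequalities

$$
\|Y\|_{L_2}\le C\sigma(Y)\sqrt{\log d},\qquad \|Y\|_{L_2}\le C\{\sigma(Y)+v(Y)(\log d)^{3/2}\}. \tag{16}
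$$

They are found in Tropp (2012) and in Bandeira, Boedihardjo and van Handel (2023), respectively. The rectangular case follows by self-adjoint dilation. For a symmetric zero-one $W$ and a $p\times p$ matrix $\Gamma$ of independent standard normals, Bandeira and van Handel (2016) give

$$
\|W\circ\Gamma\|_{L_2}\le C\{\rho(W)+\sqrt{\log p}\}. \tag{17}
$$

Here we have used that the first and second moments of the norm of a centered Gaussian matrix are comparable.

Let $\mathbf X'$ be an independent copy of $\mathbf X$. Then

$$
\mathbf X\mathbf X^T-\mathbf X'\mathbf X'^T=\mathbf U\mathbf U'^T+\mathbf U'\mathbf U^T,
$$

where $\mathbf U,\mathbf U'=(\mathbf X\pm\mathbf X')/\sqrt2$ are independent $N(0,\Sigma)$. By Jensen's inequality, replacing $\Sigma$ by an independent copy of $S$ can only increase the $L_2$ norm. So can adding independent $N(0,I-\Sigma)$ vectors to each $\mathbf U$ and $\mathbf U'$. Therefore

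$$
\|W\circ(S-\Sigma)\|_{L_2}\le\frac2n\|Y\|_{L_2},\qquad Y=W\circ(GG'^T),
$$

where $G,G'$ are independent $p\times n$ standard Gaussian matrices with rows $g_i,g_j'$.

Write $r=\rho(W)$ and $w=\max_{i,j}|W_{ij}|$. Given $G'$, the rows of $Y$ are the independent Gaussian vectors $B_ig_i$, where $B_i=D_{W_i}G'$. Let $B=[B_1,\dots,B_p]$. The conditional parameters of $Y$ are

$$
\sigma(Y)=\max\{\max_i\|B_i\|_F,\ \|B\|\},\qquad v(Y)=\max_i\|B_i\|.
$$

Chevet's inequality gives $\mathbb E\|B_i\|\le r+w\sqrt n$, and $\|B_i\|$ is a $w$-Lipschitz function of $G'$. By Gaussian concentration,

$$
\|v(Y)\|_{L_2}\le C\{r+w(\sqrt n+\sqrt{\log p})\}. \tag{18}
$$

Suppose now that $n\ge(\log p)^3$. We have $\max_i\|B_i\|_F\le r\max_j|g'_j|$, whose $L_2$ norm is at most $Cr\sqrt n$. The matrix $B$ is itself Gaussian, and the coefficient of $G'_{jl}$ is $e_j(We_j\otimes e_l)^T$. These coefficients are orthogonal and have Frobenius norm at most $r$, so $v(B)\le r$. Moreover $\mathbb EBB^T\preceq nr^2I$ and $\mathbb EB^TB=W^2\otimes I_n$. The second inequality in (16) gives

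$$
\|B\|_{L_2}\le C\{r\sqrt n+\|W\|+r(\log(2np))^{3/2}\}\le C(r\sqrt n+\|W\|).
$$

Thus $\|\sigma(Y)\|_{L_2}\le C(r\sqrt n+\|W\|)$. Apply (16) to $Y$ conditionally on $G'$. The first inequality gives (6). The second, together with (18), gives (5).

Finally, let $W$ have zero-one entries and let $n$ be arbitrary. The conditional covariance $B_iB_i^T$ of row $i$ is supported on the coordinates where $W_i$ equals one. Hence $B_iB_i^T\preceq v(Y)^2D_{W_i}$. Adding independent Gaussian rows and using Jensen's inequality, we get

$$
\|Y\|_{L_2}\le\|v(Y)\|_{L_2}\|W\circ\Gamma\|_{L_2}.
$$

Now (17) and (18) give (7). ∎

### 8.2 Proof of Lemma 2

Let $c_i=(1+|H_i|^2/\eta^2)^{-1/2}$. Then $D_cH\in K$ and $\rho(D_cH)\le\eta$. Therefore

$$
|u^THv|=|(D_c^{-1}u)^T(D_cH)v|\le\omega(\eta)\,|D_c^{-1}u|\,|v|.\qquad ∎
$$

### 8.3 Proof of Lemma 3

Write $W=W_1+W_2$, where $W_1$ carries the eigenvalues of modulus at most $2r^2$ and $W_2$ carries the rest. Since $W_1^2\preceq W^2$, we have $\rho(W_1)\le r$.

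The matrix $|W_2|=(W_2^2)^{1/2}$ satisfies $|W_2|\preceq W^2/(2r^2)$, so its diagonal entries are at most $1/2$. The spectral decomposition therefore gives $(W_2)_{ij}=\langle x_i,y_j\rangle$ with $|x_i|^2,|y_j|^2\le1/2$. Apply (4) to the diagonal matrices formed from the coordinates of these vectors. It gives $\|W_2\circ H\|\le\|H\|/2$ for every $H$.

Let $U_{ij}=\{1-(W_2)_{ij}\}^{-1}$. Summing a geometric series gives $|U_{ij}|\le2$ and $\|U\circ H\|\le2\|H\|$ for every $H$. Put $W'=U\circ W_1$. Then $\rho(W')\le2r$ and $\|W'\|\le4r^2$. Finally,

$$
J-W'=U\circ(J-W),
$$

so $b(W')\le2b(W)$. Every step of the construction commutes with permutations of the variables. ∎

### 8.4 Proof of Lemma 4

Choose a unit vector $x$ with $|x^TEx|=\|E\|$, and order the coordinates so that $|x_1|\ge\dots\ge|x_p|$. For $0\le k\le\log_2p$, let $x^k$ be the restriction of $x$ to $\{2^k\le i<2^{k+1}\}$. Put $y^k=x^k+2\sum_{l<k}x^l$. Then $|y^k|\le2$ and

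$$
x^TEx=\sum_k(x^k)^TEy^k .
$$

Both $x^k$ and $y^k$ are supported on $T_k=\{i\le p:\ i<2^{k+1}\}$. Let $m_k=|x_{2^k}|$. The vector $x^k$ is $m_k$ times a convex combination of sign vectors on $T_k$. Passing from the unit sphere to its $1/2$-net costs a factor of two. Hence

$$
\|E\|\le4\sum_km_k|T_k|^{1/2}\max_{\mathcal T}|u^TEv|.
$$

For $k\ge1$ we have $2^{k-1}m_k^2\le|x^{k-1}|^2$. Thus $\sum_km_k^2|T_k|\le6$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### 8.5 Proof of Lemma 5

Let $\pi_x\ge1/2$ be the probability that $x$ is padded. Let $W_{xy}$ be the conditional probability that $y$ lies in the cell of $x$, given that $x$ is padded.

Color the cells red or blue by independent fair coins. Let $A$ consist of the padded points of the red cells, and $B$ of all points of the blue cells. Every point of $A$ is at distance greater than $r$ from every point of $B$. Also $\mathbb P(x\in A,\ y\in B)=\pi_x(1-W_{xy})/4$. Hence

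$$
(J-W)\circ H=4D_\pi^{-1}\,\mathbb E\,H_{A\times B},
$$

and $b(W)\le8a(r)$.

For any matrix $E$, the matrix $D_\pi(W\circ E)$ is the average over partitions of the block diagonal part of $E$ with the unpadded rows deleted. Therefore

$$
\|W\circ E\|\le2\,\mathbb E\max_{T}\|E_{T\times T}\|, \tag{19}
$$

where the expectation is over the partition and $T$ ranges over its cells. If $\rho(H)\le\eta$, each block of $H$ has Frobenius norm at most $\eta\sqrt s$. Since $\|H\|\le b(W)+\|W\circ H\|$ for $H\in K$, the bound on $\omega$ follows.

For a fixed partition, apply (9) to $M=zz^T$, with $z$ in a $1/4$-net of the unit sphere of each cell. There are at most $p\,9^s$ such vectors. A union bound shows that $\max_T\|(S-\Sigma)_{T\times T}\|$ has $L_2$ norm at most $C(x+x^2)$. By (19), the risk of $W\circ S$ is at most $8a(r)+C(x+x^2)$. Replacing $W$ by $(W+W^T)/2$ does not increase it. ∎

## References

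[1] Al-Ghattas, O., Chen, J., Sanz-Alonso, D. and Waniorek, N. (2024). Optimal estimation of structured covariance operators. arXiv:2408.02109.

[2] Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* **234**, 419–487.

[3] Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* **44**, 2479–2506.

[4] Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36**, 199–227.

[5] Bien, J. (2019). Graph-guided banding of the covariance matrix. *J. Amer. Statist. Assoc.* **114**, 782–792.

[6] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[7] Cai, T. T., Ren, Z. and Zhou, H. H. (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probab. Theory Related Fields* **156**, 101–143.

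[8] Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* **38**, 2118–2144.

[9] Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40**, 2389–2420.

[10] Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* **1**, 2–20.

[11] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

[12] Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**, 1416–1437.

[13] Gupta, A., Krauthgamer, R. and Lee, J. R. (2003). Bounded geometries, fractals, and low-distortion embeddings. *Proc. 44th IEEE FOCS*, 534–543.

[14] Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.* **1**, 171–225.

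[15] Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.* **14**, 458–502.

[16] Klein, P., Plotkin, S. A. and Rao, S. (1993). Excluded minors, network decomposition, and multicommodity flow. *Proc. 25th ACM STOC*, 682–690.

[17] Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* **5**, 204–208.

[18] Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* **34**, 43–68.

[19] Levina, E. and Vershynin, R. (2012). Partial estimation of covariance matrices. *Probab. Theory Related Fields* **153**, 405–419.

[20] Magajna, B. (2000). C\*-convex sets and completely bounded bimodule homomorphisms. *Proc. Roy. Soc. Edinburgh Sect. A* **130**, 375–387.

[21] Mendel, M. and Naor, A. (2007). Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* **9**, 253–275.

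[22] Ozminkowski, S., Jiang, H. and Neykov, M. (2026). Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840.

[23] Roe, J. and Willett, R. (2014). Ghostbusting and property A. *J. Funct. Anal.* **266**, 1674–1684.

[24] Špakula, J. and Tikuisis, A. (2019). Relative commutant pictures of Roe algebras. *Comm. Math. Phys.* **365**, 1019–1048.

[25] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

[26] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
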